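\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Second-order critical points of weakly convex functions by a randomized trust-region method with three cutting planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apkarian, Noll and Ravanbod proved that their non-smooth trust-region method with Kiwiel's aggregation accumulates only at Clarke critical points. These may be saddles. We add a randomized curvature test, which uses only function values, subgradients and one symmetric matrix. Suppose the objective is uniformly Lipschitz and weakly convex near the initial level set, and a proximity parameter is large enough. Then, almost surely, at every accumulation point the generalized Hessian of the Moreau envelope contains a positive semi-definite matrix. No active manifold or strict complementarity is assumed. For objectives on $\R^n$ that are bounded below, an $\varepsilon$-approximate version of this condition is reached with high probability after $\widetilde O(n\varepsilon^{-5})$ calls of a two-plane proximal loop, each of polynomial length.

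\vspace{.2cm}
\noindent{\bf Keywords:} Non-smooth trust-region method $\cdot$ aggregation $\cdot$ saddle point $\cdot$ generalized Hessian $\cdot$ $H_\infty$-synthesis
\end{abstract}

\section{Introduction}

Structured $H_\infty$-controllers are computed by local minimization of a non-smooth non-convex function. The main theorem of Apkarian, Noll and Ravanbod \cite[Theorem 1]{ANR18} supports this practice with a trust-region method that stores only three cutting planes. Assume a strict model, a bounded level set, bounded positive definite quadratic terms, and a fall back on the solution of the tangent program after a failed trial step. Then every accumulation point is Clarke critical.

This conclusion does not exclude saddles. Consider
\begin{equation}\label{example}
f(x)=\max\{x_1,0\}+x_1^2-x_2^2+x_2^4 ,
\end{equation}
with the model that linearizes the smooth part. Use the Euclidean norm, the identity as quadratic term, and the solutions of the tangent programs as trial steps. Started on the axis $x_2=0$, the method never leaves it, so it stops at or converges to the saddle at the origin.

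We strengthen the conclusion to a second-order condition. A randomized test is inserted into the inner loop and called when the predicted decrease is small. First-order convergence is preserved, and the level set need not be bounded. Under the weak convexity hypothesis (W) of section \ref{sec-crit}, every accumulation point is almost surely second-order critical (Theorem \ref{main}). An asymptotic statement alone could also be had by exhaustive sampling. The point is that, for $f$ bounded below, the same run reaches each accuracy at polynomial cost (Theorem \ref{cost}).

The global results for this family of methods \cite{ANR16,ANR18,Noll} are of first order. Avoidance of non-smooth saddles is known for proximal methods \cite{DD} and for perturbed subgradient methods \cite{BHS,DDJ}, provided the saddle lies on an active manifold. The complexity bounds of \cite{DDD} need a Moreau envelope with Lipschitz Hessian near its critical points. Neither property holds at the origin in (\ref{example}), which our theorem does exclude. Where the assumptions of \cite{DDD} hold, its count of proximal evaluations is better than ours.

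The closest work we know is that of Guan and So \cite{GS}. They use randomized smoothing to compute approximate second-order points, in the sense of averaged Hessians, for functions with Lipschitz gradient, and they give an extension to weakly convex functions. Their bound in the smooth case, which we quote from memory, is $\widetilde O(n^2\varepsilon^{-9}+n^3\varepsilon^{-7})$ oracle calls. We do not claim that notion of stationarity as new. In the smooth case our test needs $\widetilde O(n\varepsilon^{-5})$ calls (Corollary \ref{smooth}). Throughout, $\widetilde O$ hides logarithmic factors. The test also decreases the objective itself, rather than a smoothed version, so it fits into a descent method.

Several ingredients are borrowed. The alternative between descent and an averaged certificate is a second-order analogue of the Goldstein-type methods \cite{Gold,ZL}; see \cite{CMO} for the use of online learning there. Our covariance update is the matrix multiplicative weights rule \cite{TRW,AK}. The Hessian estimator adapts the spherical gradient estimators of \cite{FKM,Shamir}. The estimates for null steps are of a classical type \cite{Kiwiel,DR}.

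Section \ref{sec-crit} defines second-order criticality. Section \ref{sec-method} presents the algorithm and proves the main results. Section \ref{sec-hinf} explains what the second-order condition means for eigenvalue and $H_\infty$-problems.

\section{Second-order criticality}\label{sec-crit}

We minimize a locally Lipschitz function $f:\R^n\to\R$ from a starting point $x^1$, and put $\Omega=\{x:f(x)\le f(x^1)\}$. A point is \emph{critical} if $0\in\partial f(x)$, the Clarke subdifferential. We write $|\cdot|$ for the Euclidean norm and $B(x,\delta)$ for its closed balls. The algorithm has parameters $\tau,\delta_1>0$, and the second-order results use the following hypothesis.

\begin{itemize}
\item[(W)] There is $L>0$ such that, for every $x\in\Omega$, on the ball $B_x=B(x,\delta_1+3L/\tau)$ the function $f$ is $L$-Lipschitz and $f+\frac\tau4|\cdot|^2$ is convex.
\end{itemize}

The algorithm does not use $L$. If $f$ is lower-$C^2$, that is, locally weakly convex, and $\Omega$ is bounded, then (W) holds for all large $\tau$.

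Assume (W) and let $x\in\Omega$. Define
\[
e(z)=\min_{y\in B_x}\ f(y)+\tfrac\tau2|y-z|^2\qquad(z\in\R^n),
\]
and let $P(z)$ be the minimizer. We have $e(z)=\frac\tau2|z|^2-h^*(\tau z)$, where $h$ is the $\frac\tau2$-strongly convex function $f+\frac\tau2|\cdot|^2$ restricted to $B_x$. Hence $P$ is $2$-Lipschitz, and
\begin{equation}\label{env}
\nabla e(z)=\tau(z-P(z)),\qquad \nabla e\text{ is $\tau$-Lipschitz on }\R^n,\qquad e(x)\le f(x).
\end{equation}
Comparison with $y=z$ gives $|P(z)-z|\le2L/\tau$ for $z\in B_x$. So for $|z-x|\le\delta_1+L/\tau$ the minimum may equally be taken over $B(z,2L/\tau)$. There $e$ and $P$ do not depend on $x$, which justifies the notation. The point $x$ is critical if and only if $\nabla e(x)=0$.

For $0<\delta\le\delta_1$ let $\mathcal H_\delta(x)$ be the closed convex hull of the matrices $\nabla^2e(z)$, taken at those $z\in B(x,\delta)$ where $\nabla e$ is differentiable. These sets are compact and nested. Their intersection is the generalized Hessian $\partial^2e(x)$ of \cite{HSN}.

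\begin{definition}
A point $x\in\Omega$ is \emph{$(\kappa,\delta)$-critical} if $|\nabla e(x)|\le\tau\delta$ and some $H\in\mathcal H_\delta(x)$ satisfies $H\succeq-\kappa\tau I$. It is \emph{second-order critical} if it is critical and $\partial^2e(x)$ contains a positive semi-definite matrix.
\end{definition}

By compactness, $x$ is second-order critical if and only if it is $(\kappa,\delta)$-critical along some sequence $(\kappa,\delta)\to(0,0)$. Proposition \ref{necessary} shows that local minima have this property.

\section{Non-smooth trust-region method}\label{sec-method}

\subsection{Presentation of the algorithm}

Let $\|\cdot\|$ be any norm. As in \cite{ANR18}, we are given a \emph{strict model} $\phi:\R^n\times\R^n\to\R$ of $f$:
\begin{itemize}
\item[$(M_1)$] $\phi(\cdot,x)$ is convex, $\phi(x,x)=f(x)$ and $\partial_1\phi(x,x)\subset\partial f(x)$.
\item[$(\widehat M_2)$] For all $\bar x$ and $\epsilon>0$, we have $f(y)\le\phi(y,x)+\epsilon\|y-x\|$ when $x,y$ are near $\bar x$.
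\item[$(M_3)$] $\phi$ is upper semi-continuous.
\end{itemize}
A \emph{cutting plane} at $y$ is an affine function supporting $\phi(\cdot,x)$ at $y$. For $y=x$ it is an \emph{exactness plane}, and its slope is a subgradient of $f$. A \emph{working model} $\phi_k$ is a finite maximum of affine minorants of $\phi(\cdot,x)$.

For $Q\succ0$ the \emph{tangent program} is
\begin{equation}\label{tangent}
\min_{\|y-x\|\le R_k}\ \Phi_k(y):=\phi_k(y)+\tfrac12(y-x)^\top Q(y-x).
\end{equation}
Its solution is $y^k$, and $\Delta_k=f(x)-\Phi_k(y^k)\ge0$ is the predicted decrease. The optimality condition provides an \emph{aggregate plane} $m_k^*\le\phi_k$, exact at $y^k$, such that $y^k$ still solves (\ref{tangent}) when $\phi_k$ is replaced by $m_k^*$.

The first subroutine is an aggregated inner loop at an auxiliary centre $z$, run to a prescribed accuracy.

\begin{algo}[Proximal loop at $z$ with tolerance $\vartheta>0$]\label{prox}
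Put $h=f+\frac\tau4|\cdot-z|^2$. A tangent of $h$ at $y$ is a function $h(y)+g^\top(\cdot-y)$ with $g\in\partial h(y)$. Let $\phi_1$ be a tangent at $z$. For $k=1,2,\dots$:
\begin{enumerate}
\item Solve (\ref{tangent}) with $x=z$, $Q=\frac\tau2I$, $R_k=\infty$. Take a tangent $m_k$ of $h$ at $y^k$.
\item If $h(y^k)-m_k^*(y^k)\le\vartheta$ or $m_k(z)>f(z)$, return $\widehat P(z)=y^k$. Otherwise put $\phi_{k+1}=\max\{m_k^*,m_k\}$.
\end{enumerate}
\end{algo}

The second subroutine aggregates curvature information in a matrix $S_t$ and uses it to shape a random search. For $0<\kappa\le1$ and $\delta>0$ put
\begin{equation}\label{param}
\begin{gathered}
r^2=\frac{\delta^2}{32\log(8/\kappa)},\qquad \sigma^2=\frac{\kappa r^2}{64},\qquad d=\frac{\kappa\tau r^2}{16},\\
\vartheta=\frac{\tau\sigma^2\kappa^2}{4096\,n},\qquad \eta=\frac{\kappa}{32n},\qquad T=\Big\lceil\frac{256\,n\log(2n)}{\kappa^2}\Big\rceil .
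\end{gathered}
\end{equation}
Note that $\vartheta\le d\le\tau\delta^2/16$ and $2\sqrt{\vartheta/\tau}\le\sigma\le\delta/2$.

\begin{algo}[Curvature test at $x$ with parameters $\kappa,\delta$]\label{test}
Call $y$ \emph{good} if $f(y)\le f(x)-d$. If $\widehat P(x)$ is good, return it. Otherwise put $S_0=0$, and for $t=1,\dots,T$:
\begin{enumerate}
\item Put $X_t=\exp(-\eta S_{t-1})/\tr\exp(-\eta S_{t-1})$. Draw independently $u\sim\mathcal N(0,r^2X_t)$, a uniform $\alpha\in[0,1]$, and a uniform $\xi$ on the unit sphere. Put $z=x+\sqrt\alpha\,u$.
\item If $|u|>\delta/2$, put $Y_t=0$, $S_t=S_{t-1}$, and pass to the next $t$. Otherwise put
\[
\widehat w=\xi-\frac{\widehat P(z+\sigma\xi)-\widehat P(z-\sigma\xi)}{2\sigma},\qquad
Y_t=\frac n2\big(\widehat w\xi^\top+\xi\widehat w^\top\big),\qquad S_t=S_{t-1}+Y_t .
\]
\item If $\widehat P(x+u)$ or $\widehat P(x-u)$ is good, return that point.
\end{enumerate}
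The test \emph{succeeds} if it returns a point.
\end{algo}

Fix \emph{levels} $\kappa_\ell=2^{-\ell}$ and $\delta_1\ge\delta_2\ge\dots\to0$, with all $\delta_\ell>0$. The corresponding thresholds $d_\ell$ from (\ref{param}) decrease to $0$.

\begin{algo}[Trust-region method with curvature test]\label{tr}
The parameters are $0<\gamma<\widetilde\gamma<1$, $\gamma<\Gamma\le1$, $0<\theta\le1$, $M\ge1$, $q>0$ and $0<p<1$.
\begin{enumerate}
\item \emph{Outer loop.} Choose $R_1^\sharp>0$ and put $j=1$.
\item \emph{Inner loop.} Put $x=x^j$, $k=\ell=1$, $R_1=R_j^\sharp$. Choose $Q=Q_j\succ0$ with $Q_j\preceq qI$, and a working model $\phi_1$ containing an exactness plane.
\item \emph{Tangent program.} Compute $y^k$, $m_k^*$ and $\Delta_k$.
\item \emph{Curvature test.} While $\Delta_k\le d_\ell$, run algorithm \ref{test} at $x$ with $(\kappa_\ell,\delta_\ell)$, up to $\lceil\log_2(2j^2/p)\rceil$ times. If a run returns $y$, put $x^{j+1}=y$ and $R_{j+1}^\sharp=R_1^\sharp$, increase $j$, and go to step 2. If none does, declare level $\ell$ \emph{cleared} at $x^j$ and increase $\ell$.
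\item \emph{Acceptance.} Choose $z^k$ with $\|z^k-x\|\le M\|y^k-x\|$ and $f(x)-\Phi_k(z^k)\ge\theta\Delta_k$. For $y=z^k$, and then for $y=y^k$, compute
\[
\rho(y)=\frac{f(x)-f(y)}{f(x)-\Phi_k(y)} .
\]
As soon as $\rho(y)\ge\gamma$, put $x^{j+1}=y$. In that case put $R_{j+1}^\sharp=2R_k$ if $\rho(y)\ge\Gamma$ and $R_{j+1}^\sharp=R_k$ otherwise, increase $j$, and go to step 2.
\item \emph{Null step.} Take a cutting plane $m_k$ at $y^k$. Let $\phi_{k+1}$ contain $m_k$, $m_k^*$ and an exactness plane. With $\widetilde\rho_k=(f(x)-\phi(y^k,x))/\Delta_k$, put $R_{k+1}=R_k/2$ if $\widetilde\rho_k\ge\widetilde\gamma$ and $R_{k+1}=R_k$ otherwise. Increase $k$ and go to step 3.
\end{enumerate}
\end{algo}

\begin{remark}
This is the method of \cite{ANR18}, with the fall back on $y^k$ made by default and with step 4 in place of the stop at a critical point. No tangent program needs more than three planes. All free choices, including those of subgradients, are assumed to be measurable functions of the past.
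\end{remark}

\subsection{Convergence}

We begin with the gain from one null step, which serves for both algorithms \ref{prox} and \ref{tr}.

\begin{lemma}\label{null}
Let $Q\succeq\lambda I$ with $\lambda>0$, let $R_{k+1}\le R_k\le\infty$, and let $\phi_{k+1}\ge\max\{m_k^*,m_k\}$. Suppose that $G_k:=m_k(y^k)-m_k^*(y^k)\ge0$ and that the slopes of $m_k$ and $m_k^*$ differ by at most $W>0$. Then
\[
\Delta_k-\Delta_{k+1}\ge\min\Big\{\frac{G_k}2,\ \frac{\lambda G_k^2}{8W^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $s=|y^{k+1}-y^k|$. We have $\phi_{k+1}(y^{k+1})\ge m_k^*(y^{k+1})+\max\{0,G_k-Ws\}$. The point $y^k$ minimizes $m_k^*$ plus the quadratic term on a convex set containing $y^{k+1}$. Strong convexity therefore gives
\[
\Delta_k-\Delta_{k+1}\ge\tfrac\lambda2s^2+\max\{0,G_k-Ws\}.
\]
Use the first term if $s\ge G_k/(2W)$, and the second otherwise.
\end{proof}

\begin{lemma}\label{proxlemma}
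Algorithm {\rm\ref{prox}} always terminates. If {\rm(W)} holds, $x\in\Omega$ and $|z-x|\le\delta_1$, then it uses at most $2+576L^2/(\tau\vartheta)$ tangents, and $y=\widehat P(z)$ satisfies
\begin{equation}\label{acc}
f(y)+\tfrac\tau2|y-z|^2\le e(z)+\vartheta,\qquad |y-P(z)|\le2\sqrt{\vartheta/\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g_0$ and $g_k^*$ be the slopes of $\phi_1$ and $m_k^*$, so that $y^k=z-2g_k^*/\tau$. The second stopping test ensures $m_k^*(z)\le f(z)$. With Lemma \ref{null} this gives
\[
|g_k^*|^2/\tau\le\Delta_k\le\Delta_1=|g_0|^2/\tau .
\]
Hence $|y^k-z|\le2|g_0|/\tau$, and all slopes are bounded. Every non-final step has $G_k>\vartheta$ and so lowers $\Delta_k\ge0$ by a fixed amount. This proves termination.

Under (W), all $y^k$ lie in $B(z,2L/\tau)$, which is inside the interior of $B_x$. All planes are then minorants of $h$ on $B_x$, so the second stopping test never applies. It also follows that $b_k:=e(z)-f(z)+\Delta_k\ge0$. Moreover
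\[
G_k=f(y^k)+\tfrac\tau2|y^k-z|^2-f(z)+\Delta_k\in[\,b_k,\ 5L^2/\tau\,].
\]
At the final step $G_k\le\vartheta$, which gives the first inequality in (\ref{acc}). The second follows by $\frac\tau2$-strong convexity.

The slope of $m_k$ has norm at most $2L$. At a non-final step, Lemma \ref{null} with $\lambda=\tau/2$ and $W=3L$ gives
\[
b_k-b_{k+1}\ge\frac{\tau G_k^2}{144L^2}\ge\frac{\tau(b_k+\vartheta)^2}{576L^2}.
\]
So $1/(b_k+\vartheta)$ grows by at least $\tau/(576L^2)$ at each such step, and it never exceeds $1/\vartheta$.
\end{proof}

In the next two lemmas we assume (W), fix $x\in\Omega$, and take $\delta\le\delta_1$. Their proofs use only (\ref{env}) and (\ref{acc}).

Let $e_\sigma(z)$ be the mean of $e$ over $B(z,\sigma)$. This function is of class $C^2$, and $|e_\sigma-e|\le\tau\sigma^2/2$. The matrix
\[
A(z):=\nabla^2e_\sigma(z)/\tau
\]
is the mean of $\nabla^2e/\tau$ over that ball, so $-I\preceq A(z)\preceq I$.

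\begin{lemma}\label{estimator}
In a round of algorithm {\rm\ref{test}}, condition on the past, on $\alpha$, and on a value of $u$ with $|u|\le\delta/2$. Then $-2nI\preceq Y_t\preceq2nI$, and
\[
-\tfrac\kappa{32}I\preceq\E Y_t-A(z)\preceq\tfrac\kappa{32}I,\qquad \E Y_t^2\preceq2nI .
\]
\end{lemma}

\begin{proof}
Put $w=(\nabla e(z+\sigma\xi)-\nabla e(z-\sigma\xi))/(2\sigma\tau)$. Both points $z\pm\sigma\xi$ lie in $B(x,\delta)$. By (\ref{env}), (\ref{param}) and (\ref{acc}),
\[
|w|\le1,\qquad |\widehat w-w|\le\frac{\kappa}{32\sqrt n}.
\]
This proves the first claim.

The divergence theorem gives $\tau A(z)=\frac n\sigma\E[\nabla e(z+\sigma\xi)\xi^\top]$. By symmetry of $\xi$, we get $A(z)=n\E[w\xi^\top]$. For a unit vector $v$ we have $\E(v^\top\xi)^2=1/n$, and hence
\[
|v^\top(\E Y_t-A(z))v|=n\big|\E[v^\top(\widehat w-w)\,v^\top\xi]\big|\le\kappa/32 .
\]

The function $\xi\mapsto v^\top w$ is odd and $1$-Lipschitz. For $n\ge2$, Poincar\'e's inequality on the sphere gives $\E(v^\top w)^2\le1/(n-1)\le2/n$. For $n=1$ the bound $2/n$ is trivial. Therefore
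\[
\E|Y_tv|^2\le\frac{n^2}2\,\E\big[|\widehat w|^2(v^\top\xi)^2+(v^\top\widehat w)^2\big]
\le\frac n2\Big[\big(1+\tfrac1{32}\big)^2+\big(\sqrt2+\tfrac1{32}\big)^2\Big]\le2n .\qedhere
\]
\end{proof}

The following lemma is the central step. The Hessians near $x$ need not share a direction of negative curvature. If the second-order condition fails, however, they share a covariance matrix against which their curvature is negative, and the matrices $X_t$ compete with it.

\begin{lemma}\label{escape}
If $x$ is not $(\kappa,\delta)$-critical, then algorithm {\rm\ref{test}} succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
Suppose first that $|\nabla e(x)|>\tau\delta$. Then $y=\widehat P(x)$ satisfies $|y-x|\ge\delta/2$. By (\ref{acc}), $f(y)\le f(x)+\vartheta-\tau\delta^2/8\le f(x)-d$, so $y$ is good.

We may thus assume that $\widehat P(x)$ is not good and that $\lambda_{\min}(H)<-\kappa\tau$ for all $H\in\mathcal H_\delta(x)$. Now $\lambda_{\min}(H)$ is the minimum of $\tr(XH)$ over $X\succeq0$ with $\tr X=1$. By the minimax theorem, there is such a matrix $X^*$ with
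\begin{equation}\label{sep}
\tr(X^*H)\le-\kappa\tau\qquad\text{for all }H\in\mathcal H_\delta(x).
\end{equation}
Let $N\le T$ be the number of rounds executed, and put
\[
Z_t=\tr(X_tY_t)-\tr(X^*Y_t)-\eta\tr(X_tY_t^2).
\]

\emph{1) An upper bound for $\sum Z_t$.} The eigenvalues of $\eta Y_t$ lie in $[-1,1]$, where $\exp(-s)\le1-s+s^2$. The Golden--Thompson inequality $\tr\exp(B+C)\le\tr(\exp B\exp C)$, valid for symmetric $B,C$, yields
\[
\log\tr\exp(-\eta S_t)\le\log\tr\exp(-\eta S_{t-1})-\eta\tr(X_tY_t)+\eta^2\tr(X_tY_t^2).
\]
We also have $\log\tr\exp(-\eta S_N)\ge-\eta\tr(X^*S_N)$. Summing gives, for every outcome,
\begin{equation}\label{regret}
\sum_{t=1}^NZ_t\le\frac{\log n}\eta .
\end{equation}

\emph{2) Gaussian estimates.} In parts 2) to 4) we condition on the past of a round $t$ that is executed. Put $\chi=|u|^2/r^2$, and let $\lambda_i$ be the eigenvalues of $X_t$. They are non-negative and sum to $1$. Hence
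\[
\E\chi^2\le3,\qquad \E\exp(\chi/4)=\prod_i(1-\lambda_i/2)^{-1/2}\le\sqrt2,
\]
where we used $1-\lambda/2\ge2^{-\lambda}$ on $[0,1]$. The event $O=\{|u|>\delta/2\}=\{\chi>8\log(8/\kappa)\}$ therefore has probability
\[
\omega\le\sqrt2\,\kappa^2/64\le\kappa^2/40 .
\]

Gaussian integration by parts shows that, for $s>0$,
\[
\frac{d}{ds}\E\,e_\sigma(x+\sqrt s\,u)=\frac{\tau r^2}2\,\E\tr\big(X_tA(x+\sqrt s\,u)\big).
\]
Put $D=(e(x+u)+e(x-u)-2e(x))/(\tau r^2)$. Integrating over $s\in[0,1]$ and using $|e_\sigma-e|\le\tau\sigma^2/2$, we obtain
\begin{equation}\label{heat}
\E\tr(X_tA(z))\ge\E D-\frac{2\sigma^2}{r^2}=\E D-\frac\kappa{32}.
\end{equation}

\emph{3) Unsuccessful rounds.} Let $K$ be the event that this round succeeds, and let $\pi_t$ be its conditional probability. Outside $K\cup O$, relations (\ref{env}) and (\ref{acc}) give $e(x\pm u)>f(x)-d-\vartheta\ge e(x)-2d$. There $D\ge-\kappa/4$. In all cases $|D|\le\chi\le\kappa\chi^2/24+6/\kappa$. Consequently
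\begin{equation}\label{ED}
\E D\ge-\frac\kappa4-\frac\kappa8-\frac6\kappa(\pi_t+\omega).
\end{equation}

\emph{4) A lower bound for $\E Z_t$.} Recall that $Y_t=0$ on $O$. By Lemma \ref{estimator}, (\ref{heat}) and (\ref{ED}),
\[
\E\tr(X_tY_t)\ge\E\tr(X_tA(z))-\omega-\frac\kappa{32}\ge-\frac{7\kappa}{16}-\omega-\frac6\kappa(\pi_t+\omega).
\]
Outside $O$ we have $B(z,\sigma)\subset B(x,\delta)$, so $\tau A(z)\in\mathcal H_\delta(x)$. By (\ref{sep}) and Lemma \ref{estimator},
\[
\E\tr(X^*Y_t)\le-\frac{31\kappa}{32}+\omega,\qquad \eta\,\E\tr(X_tY_t^2)\le\frac\kappa{16}.
\]
Together these give
\[
\E Z_t\ge\frac{15\kappa}{32}-\frac{8\omega}\kappa-\frac{6\pi_t}\kappa\ge\frac\kappa4-\frac{6\pi_t}\kappa .
\]

\emph{5) Conclusion.} The event $\{N\ge t\}$ is determined before round $t$. At most one round succeeds, so $\E\sum_{t\le N}\pi_t\le1$. Taking expectations in (\ref{regret}), we find
\[
\frac\kappa4\,\E N-\frac6\kappa\le\frac{32n\log n}\kappa .
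\]
Thus $\E N\le(128n\log n+24)/\kappa^2\le T/2$. Failure implies $N=T$, so it has probability at most $1/2$.
\end{proof}

We now turn to algorithm \ref{tr}. The next two lemmas do not use (W). Write $D_j=f(x^j)-f(x^{j+1})$.

\begin{lemma}\label{inner}
If inner loop $j$ ends at counter $k$, then $D_j\ge\gamma\theta\Delta_k$. If it ends without clearing level $\ell$, then also $D_j\ge\gamma\theta d_\ell$. If it never ends, then $\inf_k\Delta_k=0$ and every level is cleared at $x^j$.
\end{lemma}

\begin{proof}
Let $i$ be the value of the level counter when the loop ends. An exit in step 4 has $D_j\ge d_i\ge\Delta_k$. An exit in step 5 has $D_j\ge\gamma\theta\Delta_k>\gamma\theta d_i$. If level $\ell$ has not been cleared, then $i\le\ell$ and $d_i\ge d_\ell$. This proves the first two claims.

Suppose the loop never ends. Each test is finite by Lemma \ref{proxlemma}. If the loop remains in step 4, the last claim is clear. Otherwise $k\to\infty$, and it suffices to exclude $\inf_k\Delta_k>0$.

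In that case the exactness planes show that $R_k$ is bounded away from $0$, so it is eventually constant. From then on $\widetilde\rho_k<\widetilde\gamma$, which gives
\begin{equation}\label{gap}
G_k\ge\phi(y^k,x)-\Phi_k(y^k)=(1-\widetilde\rho_k)\Delta_k\ge(1-\widetilde\gamma)\Delta_k .
\end{equation}
On the fixed trust region the slopes of the cuts are bounded. So are those of the $m_k^*$, because on that region
\[
f(x)-\Delta_1-\tfrac q2|y-x|^2\le m_k^*(y)\le\phi(y,x).
\]
By Lemma \ref{null}, $\Delta_k$ decreases by a fixed amount at every step. This is impossible.
\end{proof}

\begin{lemma}\label{noncrit}
Let $\bar x$ be non-critical. There are $c,\bar R>0$ and a ball $U=B(\bar x,\varrho)$ with the following properties. In an inner loop at $x^j\in U$, no radius $R_k\le\bar R$ is halved, and $\Delta_k\ge c\min\{R_j^\sharp,\bar R/2\}$ for all $k$.
\end{lemma}

\begin{proof}
By $(M_1)$ there are $\bar y$ and $\beta>0$ with $\phi(\bar y,\bar x)\le f(\bar x)-2\beta$. By $(M_3)$, $\phi(\bar y,x)\le f(x)-\beta$ for $x$ near $\bar x$. Convexity gives
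\[
\Phi_k(x+t(\bar y-x))\le f(x)-t\beta+\tfrac q2t^2|\bar y-x|^2\qquad(0\le t\le1).
\]
Taking for $t$ a small fixed multiple of $\min\{R_k,1\}$, we get $\Delta_k\ge c\min\{R_k,1\}$, uniformly near $\bar x$.

By $(\widehat M_2)$ we can choose $\varrho$ and $\bar R\le1$ so small that $f(y^k)-\phi(y^k,x)\le(\widetilde\gamma-\gamma)cR_k$ whenever $x\in U$ and $R_k\le\bar R$. At a null step we then have $\widetilde\rho_k\le\rho(y^k)+\widetilde\gamma-\gamma<\widetilde\gamma$, so the radius is kept. It follows that $R_k\ge\min\{R_j^\sharp,\bar R/2\}$ throughout the loop.
\end{proof}

We can now prove the main result. If some inner loop never ends, we regard its centre as the only accumulation point of the serious iterates $x^j$.

\begin{theorem}\label{main}
Let $f$ be locally Lipschitz with a strict model, and let $x^j$ be the serious iterates of algorithm {\rm\ref{tr}}.
\begin{enumerate}
\item[\rm(a)] For every outcome of the random draws, every accumulation point is critical.
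\item[\rm(b)] If {\rm(W)} holds, then almost surely every accumulation point is second-order critical.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If an inner loop never ends, its centre is critical by Lemmas \ref{inner} and \ref{noncrit}. So let the sequence be infinite, with an accumulation point $\bar x$. Then $\sum_jD_j<\infty$.

Suppose $\bar x$ is not critical, and take $U$ from Lemma \ref{noncrit}. By the same two lemmas, there is $C$ such that, for all large $j$ with $x^j\in U$,
\begin{equation}\label{small}
R_j^\sharp\le CD_j<\min\{\bar R,R_1^\sharp\}.
\end{equation}
Such an $x^j$ was produced in step 5, since step 4 would have given $R_j^\sharp=R_1^\sharp$. It came from a trust region of radius at most $R_j^\sharp$. Hence $|x^j-x^{j-1}|\le C'D_j$ for a constant $C'$.

Choose $j_0$ so large that this holds from $j_0$ on and $C'\sum_{j\ge j_0}D_j<\varrho/2$. There are arbitrarily large $i$ with $|x^i-\bar x|\le\varrho/2$. For each of them, descending induction shows that $x^j\in U$ for $j_0\le j\le i$. Thus $x^j\in U$ for all $j\ge j_0$. From then on no radius is halved or reset, so $R_j^\sharp$ is non-decreasing. This contradicts (\ref{small}), because $D_j\to0$.

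(b) Let $\mathcal E_{j,\ell}$ be the event that level $\ell$ is cleared at $x^j$ although $x^j$ is not $(\kappa_\ell,\delta_\ell)$-critical. By Lemma \ref{escape} and the repetitions in step 4,
\begin{equation}\label{error}
\Pr(\mathcal E_{j,\ell})\le p/(2j^2).
\end{equation}
By the Borel--Cantelli lemma, almost surely, for each $\ell$ only finitely many $\mathcal E_{j,\ell}$ occur.

Consider such an outcome with an infinite sequence and an accumulation point $\bar x$, and fix $\ell$ with $2\delta_\ell\le\delta_1$. Since $D_j\to0$, Lemma \ref{inner} shows that level $\ell$ is cleared at $x^j$ for all large $j$. So $x^j$ is $(\kappa_\ell,\delta_\ell)$-critical for all large $j$. Taking one of these points within distance $\delta_\ell$ of $\bar x$, we see that $\bar x$ is $(\kappa_\ell,2\delta_\ell)$-critical. Letting $\ell\to\infty$ shows that $\bar x$ is second-order critical.

Finally, fix $j$ and suppose $x^j$ is not second-order critical. Then it is not $(\kappa_\ell,\delta_\ell)$-critical for any large $\ell$. Each of these levels, if reached, is cleared with conditional probability at most $1/2$. By Lemma \ref{inner}, inner loop $j$ therefore ends almost surely. A countable union over $j$ completes the proof.
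\end{proof}

\begin{theorem}\label{cost}
Assume {\rm(W)} and $\inf f>-\infty$. Fix a level $\ell$, write $\kappa,\delta,d$ for $\kappa_\ell,\delta_\ell,d_\ell$, and put
\[
J=1+\Big\lfloor\frac{f(x^1)-\inf f}{\gamma\theta d}\Big\rfloor,\qquad\text{where }d=\frac{\kappa\tau\delta^2}{512\log(8/\kappa)} .
\]
Then level $\ell$ is cleared at some $x^j$ with $j\le J$. With probability at least $1-p$, the first such iterate is $(\kappa,\delta)$-critical. The work done up to that moment is bounded as follows.
\begin{enumerate}
\item[\rm(a)] Algorithm {\rm\ref{prox}} is called $O\big(Jn\kappa^{-2}\log(2n)\log(2J/p)\big)$ times. Each call evaluates $f$ and a subgradient $O\big(1+nL^2\log(8/\kappa)/(\tau^2\kappa^3\delta^2)\big)$ times. The implied constants are absolute.
\item[\rm(b)] Suppose also that $Q_j\succeq q_0I$ with $q_0>0$, and that all planes in the working models of algorithm {\rm\ref{tr}} have slopes of Euclidean norm at most $L'$. Put $c_0=\max_{\|y\|\le1}|y|$ and $\Lambda(R)=\max\{0,\lceil\log_2(c_0L'R/d)\rceil\}$. Then the number of null steps is at most
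\[
J\Big(2+\Lambda(R_1^\sharp)+\frac{32L'^2}{(1-\widetilde\gamma)^2q_0d}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{inner}, every inner loop that does not clear level $\ell$ ends with $D_j\ge\gamma\theta d$. There cannot be $J$ of these. The probability estimate follows by summing (\ref{error}) over $j$.

(a) Only levels $i\le\ell$ have been used so far. One test at level $i$ makes at most $1+4T=O(4^in\log(2n))$ calls, and it is run at most $\lceil\log_2(2J^2/p)\rceil$ times per inner loop. Sum over $i$ and $j$. The tolerance $\vartheta$ is smallest at level $\ell$, so Lemma \ref{proxlemma} gives the bound for each call.

(b) At all null steps in question we have $\Delta_k>d$. The exactness plane gives $\Delta_k\le L'^2/(2q_0)$ and $\Delta_k\le c_0L'R_k$.

Within an inner loop $\Delta_k$ is non-increasing. If a null step keeps the radius, then (\ref{gap}) and Lemma \ref{null} with $W=2L'$ show that $1/\Delta_k$ grows by at least $(1-\widetilde\gamma)^2q_0/(32L'^2)$. So each inner loop has at most $1+32L'^2/((1-\widetilde\gamma)^2q_0d)$ such steps.

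A null step that halves the radius has $R_k>d/(c_0L')$, and so lowers $\Lambda(R_k)$ by one. A serious step raises it by at most $\max\{1,\Lambda(R_1^\sharp)\}$. Hence there are at most $J(1+\Lambda(R_1^\sharp))$ halvings in total.
\end{proof}

For $\kappa=\delta=\varepsilon$ and fixed problem constants, Theorem \ref{cost} gives $\widetilde O(\varepsilon^{-3})$ serious steps and $\widetilde O(n\varepsilon^{-5})$ proximal loops. Under the hypotheses of (b), it gives $\widetilde O(n^2\varepsilon^{-10})$ cutting planes in total. For smooth objectives each proximal loop can be replaced by one gradient step.

\begin{corollary}\label{smooth}
Let $f$ be bounded below with $\tau$-Lipschitz gradient, and let $0<\kappa\le1$, $\delta>0$, $0<p<1$. Put $J=1+\lfloor(f(x^1)-\inf f)/d\rfloor$, with $d$ from {\rm(\ref{param})}. With $O\big(Jn\kappa^{-2}\log(2n)\log(2J/p)\big)$ evaluations of $f$ and $\nabla f$, one finds a point $x$ for which the following holds with probability at least $1-p$: we have $|\nabla f(x)|\le\tau\delta$, and the closed convex hull of the Hessians of $f$ on $B(x,\delta)$ contains a matrix $H\succeq-\kappa\tau I$.
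\end{corollary}

\begin{proof}
Take $e=f$ and $\widehat P(z)=P(z)=z-\nabla f(z)/\tau$. Then (\ref{env}) and (\ref{acc}) hold, the latter by the descent lemma. So Lemmas \ref{estimator} and \ref{escape} apply. At the $j$th point run algorithm \ref{test} up to $\lceil\log_2(2j^2/p)\rceil$ times. Move to the returned point on success, and stop if all runs fail. Each move lowers $f$ by at least $d$, so at most $J$ points are tested. The error probability is bounded as in (\ref{error}).
\end{proof}

\section{The case of $H_\infty$-synthesis}\label{sec-hinf}

On a finite frequency grid, the $H_\infty$-objective has the form $f=\lambda_1\circ F$. Here $\lambda_1$ is the largest eigenvalue, and $F(x)$ is block diagonal, with one block
\[
\begin{pmatrix}0&T_{wz}(K(x),j\omega)\\T_{wz}(K(x),j\omega)^H&0\end{pmatrix}
\]
for each node $\omega$, where $T_{wz}$ is the closed-loop transfer function. If $F$ is of class $C^2$, then $f$ is lower-$C^2$, and $\phi(y,x)=\lambda_1(F(x)+F'(x)(y-x))$ is a strict model. If $\Omega$ is bounded, then (W) holds for large $\tau$, and the slopes of all planes are bounded as required in Theorem \ref{cost}(b).

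Like \cite[Theorem 1]{ANR18}, our results concern an objective defined on all of $\R^n$. We do not treat the hidden constraint of closed-loop stability. The following statements are formulated for general $f$.

\subsection{A necessary condition}

\begin{proposition}\label{necessary}
Under {\rm(W)}, every local minimum $x\in\Omega$ is second-order critical.
\end{proposition}

\begin{proof}
The point $x$ is critical, so $P(x)=x$. If it is not second-order critical, then it is not $(\kappa,\delta)$-critical for any small $\kappa,\delta$. By Lemma \ref{escape} there is then a good point $y=\widehat P(z)$ with $|z-x|\le\delta/2$. Since $P$ is $2$-Lipschitz, $|y-x|\le2\delta$. As $f(y)<f(x)$ and $\delta$ is arbitrarily small, this contradicts local minimality.
\end{proof}

\subsection{Saddles without strict complementarity}

\begin{proposition}\label{leaf}
Assume {\rm(W)}, and let $\bar x\in\Omega$ be second-order critical. Suppose that $f=f_0+g\circ G$ near $\bar x$, where $f_0$ and $G$ are of class $C^2$, $G'(\bar x)$ is surjective, and $g$ is arbitrary. Then $(f\circ c)''(0)\ge0$ for every $C^2$ curve $c$ with $c(0)=\bar x$ along which $G$ is constant.
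\end{proposition}

\begin{proof}
Choose local $C^2$ coordinates $y=\Theta(a,b)$ with $\Theta(0,0)=\bar x$ and $G(\Theta(a,b))=G(\bar x)+b$. Write $c(t)=\Theta(\zeta(t),0)$. For $y=\Theta(a,b)$ put $c_y(t)=\Theta(a+\zeta(t),b)$. Along $c_y$, the function $f$ differs from $f_0$ by a constant. So $c_y'(0)$, $c_y''(0)$ and $(f\circ c_y)''(0)$ exist and depend continuously on $y$.

Let $\nabla e$ be differentiable at a point $z$ near $\bar x$. Put $y=P(z)$ and $v=c_y'(0)$. For small $t$,
\[
e(z+tv)\le f(c_y(t))+\tfrac\tau2|c_y(t)-z-tv|^2,
\]
with equality at $t=0$. Comparing second-order expansions gives
\[
v^\top\nabla^2e(z)v\le(f\circ c_y)''(0)+\tau(y-z)^\top c_y''(0).
\]
As $z\to\bar x$ we have $y\to P(\bar x)=\bar x$, and the Hessians stay bounded. Hence $c'(0)^\top Hc'(0)\le(f\circ c)''(0)$ for every $H\in\partial^2e(\bar x)$. One of these matrices is positive semi-definite.
\end{proof}

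With $G(x)=x_1$, the proposition shows that the origin in (\ref{example}) is not second-order critical.

For $f=\lambda_1\circ F$ we use the usual local reduction \cite{Shapiro}. Let $m$ be the multiplicity of $\lambda_1(F(\bar x))$. Let the columns of $V(x)$ be an orthonormal basis, of class $C^2$ in $x$, of the invariant subspace of the $m$ largest eigenvalues, chosen to respect the block structure. Write
\[
V(x)^HF(x)V(x)=f_0(x)I+G(x),\qquad \tr G(x)=0 .
\]
Then $f=f_0+\lambda_1\circ G$ near $\bar x$. Surjectivity of $G'(\bar x)$ onto the traceless Hermitian matrices with that block structure is the standard non-degeneracy condition. Under it, a second-order critical point has no negative curvature along the manifold on which the multiplicity remains $m$. The multiplier may be singular.

In particular, let $f=\max_if_i$ be a finite maximum of $C^2$ functions, with affinely independent active gradients and multipliers $\mu_i\ge0$ at $\bar x$. We obtain
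\[
\sum_i\mu_i\,v^\top\nabla^2f_i(\bar x)v\ge0\quad\text{whenever }\nabla f_i(\bar x)^\top v=0\text{ for all active }i .
\]
This is the weak second-order necessary condition of non-linear programming. Algorithm \ref{tr} attains it without knowing the active set or any second derivative.

\begin{remark}
Second-order criticality is not sufficient for optimality, and it can miss one-sided negative curvature. For $\max\{-x,-x^2\}$ the origin is second-order critical, because $e''=\tau$ just to its left. Detecting all such directions includes testing copositivity, which is NP-hard \cite{MK}.
\end{remark}

\subsection{Generic problems}

We use two results of \cite{DD}. First, if $g$ is closed, weakly convex and semi-algebraic, then for almost every $b\in\R^n$ each critical point of $g+b^\top(\cdot)$ is either a local minimum or a strict saddle on a $C^2$ active manifold. Second, at such a saddle of a closed weakly convex function, the Moreau envelope is of class $C^2$ and its Hessian has a negative eigenvalue, provided $\tau$ exceeds the modulus of weak convexity.

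\begin{corollary}
Let $g:\R^n\to\R$ be semi-algebraic and lower-$C^2$. For almost every $b\in\R^n$ the following holds. If algorithm {\rm\ref{tr}} is applied to $f=g+b^\top(\cdot)$ with a strict model, from any starting point and with parameters satisfying {\rm(W)}, then almost surely every accumulation point is a local minimum of $f$.
\end{corollary}

\begin{proof}
Apply the first result to the restrictions of $g$ to the balls $B(0,i)$, $i\in\mathbb N$, and discard the union of the exceptional sets. Let $\bar x\in\Omega$ be a critical point of $f$ that is not a local minimum. The second result, applied to the restriction of $f$ to $B_{\bar x}$, shows that $\partial^2e(\bar x)$ consists of one matrix, which has a negative eigenvalue. So $\bar x$ is not second-order critical. Now apply Theorem \ref{main}(b).
\end{proof}

\section{Conclusion}

A randomized curvature test raises the guarantee of the three-plane trust-region method from first-order to second-order criticality, for objectives satisfying (W). The test relies on aggregation twice: of planes in the proximal loop, and of Hessian estimates in the search for descent. It needs no active manifold, and its cost is polynomial in the dimension and the inverse tolerances. We do not claim that the exponents in Theorem \ref{cost} are optimal, and we have not tested the method numerically.

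\begin{thebibliography}{99}
\small
\bibitem{ANR16} P. Apkarian, D. Noll, L. Ravanbod. Nonsmooth bundle trust-region algorithm with applications to robust stability. \emph{Set-Valued Var. Anal.} 24 (2016), 115--148.
\bibitem{ANR18} P. Apkarian, D. Noll, L. Ravanbod. Non-smooth optimization for robust control of infinite-dimensional systems. arXiv:1804.11320.
\bibitem{AK} S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{Proc. STOC}, 2007.
\bibitem{BHS} P. Bianchi, W. Hachem, S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. \emph{Math. Oper. Res.} 49 (2024).
\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{Proc. ICML}, 2023.
\bibitem{DDD} D. Davis, M. D\'iaz, D. Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. \emph{SIAM J. Optim.} 32 (2022).
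\bibitem{DD} D. Davis, D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.} 22 (2022).
\bibitem{DDJ} D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.
\bibitem{DR} Y. Du, A. Ruszczy\'nski. Rate of convergence of the bundle method. arXiv:1609.00842.
\bibitem{FKM} A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{Proc. SODA}, 2005.
\bibitem{Gold} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.} 13 (1977).
\bibitem{GS} J. Guan, A. M.-C. So. On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs. Preprint, 2026 (cited from memory).
\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot, V. H. Nguyen. Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. \emph{Appl. Math. Optim.} 11 (1984).
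\bibitem{Kiwiel} K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. \emph{Math. Program.} 27 (1983).
\bibitem{MK} K. G. Murty, S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.} 39 (1987).
\bibitem{Noll} D. Noll. Cutting plane oracles for non-smooth trust-regions. arXiv:1905.06797.
\bibitem{Shamir} O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Mach. Learn. Res.} 18 (2017).
\bibitem{Shapiro} A. Shapiro. On a class of nonsmooth composite functions. \emph{Math. Oper. Res.} 28 (2003).
\bibitem{TRW} K. Tsuda, G. R\"atsch, M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{J. Mach. Learn. Res.} 6 (2005).
\bibitem{ZL} J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{Proc. ICML}, 2020.
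\end{thebibliography}

\end{document}
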